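# THE FASTEST METROPOLIS–HASTINGS ALGORITHM WITH JUMPS OF BOUNDED LENGTH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The best convergence time of the Metropolis–Hastings algorithm in the relative supremum norm is studied when the generation function may be chosen freely but the jumps are restricted. For a log-concave density on a bounded convex subset of $\mathbb R^n$ and jumps of Euclidean length less than $\beta$, this time is $1+D/\beta+\Psi^2/\beta^2$ up to universal constants. Here $D$ is the diameter and $\Psi$ is the sub-Gaussian norm of the distance to the mean. With two generation functions used alternately it is $1+D/\beta$, and no sampler that preserves the density at every step does better by more than a constant factor. The constants do not depend on the dimension. For an arbitrary density and an open symmetric set of allowed jumps containing the diagonal, geometric convergence is attainable if and only if a routing number is finite. The best Metropolis–Hastings algorithm is then at most quadratically slower than any such sampler. The generation functions are built from complete knowledge of the density, and no bound on the cost of computing them is claimed.

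*Key words and phrases.* Metropolis–Hastings algorithm, fastest mixing Markov chain, relative supremum norm, log-concave density, stochastic localization.

**1. Introduction.** The speed of the Metropolis–Hastings algorithm (Hastings 1970) for a limiting density $f$ depends on the generation function $q(x\mid y)$. This paper asks for the best speed that a choice of $q$ can give. The error of the density $p^i$ after $i$ iterations is measured in the relative supremum norm $\|p^i/f-1\|_\infty$. Holden (1996) proves geometric convergence in this norm when any two states are joined by a bounded number of jumps along which $q$ is not too small compared with $f$. That work was motivated by the design of generation functions, and it singles out the number of jumps needed to cross the state space as a quantity governing the rate. Its bound on the convergence time is typically exponential in this number, and it does not tell how much a better $q$ could gain.

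If all jumps are allowed, $q(x\mid y)=f(x)$ converges in one iteration, so the design problem has content only when the jumps are restricted. The main result, Theorem 2, solves it up to universal constants for jumps shorter than $\beta$ and every log-concave $f$ with bounded support. The smallest number of iterations that halves the error for every start has order

$$1+\frac D\beta+\frac{\Psi^2}{\beta^2}\quad\text{with one generation function,}\qquad 1+\frac D\beta\quad\text{with two alternating ones.}$$

Thus for these densities the number of jumps is the only obstacle to fast convergence, and $\Psi^2/\beta^2$ is the price of reversibility. Theorem 1 treats arbitrary densities and open sets of allowed jumps. Both are theorems on what is attainable, and neither provides an efficient algorithm.

On a finite graph the design problem is the fastest mixing Markov chain problem of Boyd, Diaconis & Xiao (2004); see also Roch (2005) and Olesker-Taylor & Zanetti (2021). There the spectral gap is optimized. The gap determines the convergence time only up to the logarithm of the smallest stationary probability, which is infinite for a density. Chen, Lovász & Pak (1999) use the multicommodity flows of Sinclair (1992) to describe the best lift of a finite chain, and show that the gain is at most quadratic up to the same logarithm. See also Diaconis, Holmes & Neal (2000) and Apers, Ticozzi & Sarlette (2017). Theorem 1 uses their idea of giving each route its own states. It needs neither an enlarged state space nor a logarithm, and it is false on finite spaces.

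For log-concave densities, particular algorithms are analysed in Kannan, Lovász & Simonovits (1997), Andrieu, Lee, Power & Wang (2024) and Kook & Zhang (2025), among many others. Those algorithms can be implemented, but the bounds contain powers of the dimension and do not identify the optimum over all generation functions. We know of no earlier determination of this optimum for general log-concave densities.

The proof of Theorem 2 moves a point to an independent point along a short random path that nowhere compresses $f$ much. Such paths are related to the generalized incompressible flows of Brenier (1989). They are obtained by applying the Gaussian rotation of Maurey and Pisier (Pisier 1986) to the noise in the stochastic localization of Eldan (2013). Derivatives of the localization map have been estimated by Mikulincer & Shenfeld (2024) and Klartag & Lehec (2025). The additional ingredients here are the pathwise inequality of Lemma 4, the rotation with adapted angles in Lemma 6, and the conversion of weighted paths into generation functions.

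**2. The algorithm with restricted jumps.** Let $\Omega\subset\mathbb R^n$ be open, let $f$ be a probability density which is positive in $\Omega$, and write $\mu(dx)=f(x)\,dx$. The allowed jumps form an open symmetric set $J\subset\Omega\times\Omega$ containing the diagonal. A generation function is *admissible* if it vanishes outside $J$. From the state $y$, the algorithm draws $x$ from the density $q(\cdot\mid y)$ and moves there with probability

$$\min\left\{1,\frac{f(x)\,q(y\mid x)}{f(y)\,q(x\mid y)}\right\}.$$

Put $R^i=p^i/f-1$ and let $\|\cdot\|_\infty$ be the essential supremum. The transition kernel $P$ is reversible, so $R^{i+1}=PR^i$; this is the lemma in Holden (1996). The *convergence time* is the least $t$ such that

$$\|R^t\|_\infty\le\tfrac12\|R^0\|_\infty\quad\text{whenever $R^0$ is bounded.}\tag{1}$$

Then $\|R^i\|_\infty\le2^{-\lfloor i/t\rfloor}\|R^0\|_\infty$, so a finite convergence time means geometric convergence.

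An *invariant sampler* is any rule for drawing $X_1,\dots,X_t$ given $X_0$, with all $(X_i,X_{i+1})\in J$, such that every $X_i$ has law $\mu$ when $X_0$ has. This includes non-reversible and time-dependent chains preserving $\mu$. It also includes lifted chains whose auxiliary variables start in conditional equilibrium. For such a sampler $R^t=MR^0$, where $M(y,\cdot)$ is the law of $X_0$ given $X_t=y$ under the start $\mu$. Three optimal times are considered:

- $T_1$, the least $t$ for which (1) holds for some admissible generation function;
- $T_2$, the same for two admissible generation functions used alternately;
- $T_*$, the same for an arbitrary invariant sampler.

Clearly $T_*\le T_2\le T_1$.

Write $\mathcal L(Y)$ for the law of $Y$ and $\delta_y$ for the point mass at $y$. A *route* is a random sequence $Y_0,\dots,Y_s$ with all $(Y_j,Y_{j+1})\in J$. It has *load* $\lambda$ if

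$$\sum_{j=0}^s\mathcal L(Y_j)\le\lambda\mu .$$

Necessarily $\lambda\ge s+1$, so the load bounds both the number of jumps and the crowding in any part of $\Omega$. The *routing number* $\Lambda$ is the infimum of the loads of routes whose endpoints are independent with law $\mu$. It depends only on $f$ and $J$.

The letter $C$ denotes universal constants, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

**3. Routes and generation functions.** The first lemma makes nearly independent endpoints independent. It is a version of the comparison of separation and total variation in Aldous & Diaconis (1987).

LEMMA 1. *Let $Y=(Y_0,\dots,Y_s)$ be a route with load $\lambda$. Assume that $\mathcal L(Y_0,Y_s)\ge g\,\mu\otimes\mu$, where $0\le g\le1$ and $\int g(x,z)\,\mu(dz)\ge3/4$ for almost all $x$. Then there is a route $Y'_0,\dots,Y'_{2s}$ whose endpoints are independent with law $\mu$, such that $(Y'_0,\dots,Y'_s)$ and $(Y'_{2s},\dots,Y'_s)$ both have law at most $2\mathcal L(Y)$. In particular $\Lambda\le4\lambda$.*

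PROOF. Draw $x$ and $y$ independently from $\mu$. Since $g(x,z)g(y,z)\ge g(x,z)+g(y,z)-1$, the measure $g(x,z)g(y,z)\mu(dz)$ has mass at least $1/2$. Draw $z$ from its normalization. Both $(x,z)$ and $(y,z)$ then have law at most $2g\,\mu\otimes\mu$. Join $x$ to $z$, and $y$ to $z$, by the conditional law of $Y$ given its endpoints. □

The next lemma is a countable form of the purification theorem of Dvoretzky, Wald & Wolfowitz (1951), with the usual extreme point proof.

LEMMA 2. *Let $\mu=\sum_v\mu_v$ be a countable sum of positive measures, with $\mu_v$ concentrated on a Borel set $O_v$. Then there are disjoint Borel sets $\Omega_v\subset O_v$ with $\mu(\Omega_v)=\mu_v(\Omega)$.*

PROOF. Consider the sequences $(\psi_v)$ in $L^\infty(\mu)$ such that $\psi_v\ge0$, $\psi_v=0$ outside $O_v$, $\int\psi_v\,d\mu=\mu_v(\Omega)$ and $\sum_v\psi_v\le1$. They form a non-empty convex set which is compact in the product of the weak\* topologies. Let $(\psi_v)$ be an extreme point. Integration shows that $\sum_v\psi_v=1$ almost everywhere.

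Suppose that two of the functions exceed some $\epsilon>0$ on a common set of positive measure. Split this set into two parts of equal measure. Transfer $\epsilon$ from the first function to the second on one part, and back on the other. This perturbation is feasible with either sign, which contradicts extremality. Hence the $\psi_v$ are indicators of disjoint sets. □

The following proposition is the source of the upper bounds on $T_1$. The weights describe how much of the state space is set aside for each point of a route. Increasing weights produce a drift along the route.

PROPOSITION. *Let $\kappa,\lambda\ge1$. Let $Y_0,\dots,Y_\ell$ be a random sequence of allowed jumps, of random finite length $\ell\ge1$, with random weights $w_0=1$ and $w_1,\dots,w_\ell>0$. Put $\bar w_j=w_0+\dots+w_j$. Assume that*

1. *$\mathcal L(Y_0)=\mu$ and $\mathcal L(Y_0,Y_\ell)\le\frac43\,\mu\otimes\mu$;*
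2. *$\sum_j1/w_j\le\kappa$ and $\sum_j\bar w_j/w_j\le\kappa\lambda$ almost surely;*
3. *$\mathsf E\sum_jw_j\delta_{Y_j}\le\kappa\lambda\mu$ and $\mathsf E\,w_\ell\delta_{Y_\ell}\le\kappa\mu$.*

*Then $T_1\le C(\kappa)\lambda$, where $C(\kappa)$ depends only on $\kappa$.*

PROOF. Rounding the weights down and doubling $\kappa$, we may assume that the weights are powers of two. Put $\epsilon=1/(2\kappa\lambda)$.

*Division of the state space.* Partition $\Omega$ into half-open dyadic cubes $Q_a$, each contained in an open set $O_a$ with $O_a\times O_a\subset J$. Let $a$ and $b$ be the indices with $Y_0\in Q_a$ and $Y_\ell\in Q_b$. Since $J$ is open, there are rational balls $U_j\ni Y_j$ with

$$U_j\times U_j\subset J,\qquad U_j\times U_{j+1}\subset J,\qquad U_0\subset O_a,\qquad U_\ell\subset O_b .$$

Take the first such choice in a fixed enumeration. The list $\gamma=(a,b,\ell,(U_j,w_j)_j)$ is called the *type*. There are countably many types, and we keep those of probability $p_\gamma>0$.

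Introduce *link nodes* $(\gamma,j)$, $0\le j\le\ell$, and *hub nodes* $a$. A link node has the set $O_{(\gamma,j)}=U_j$ and the measure

$$\mu_{(\gamma,j)}=\epsilon w_j\,\mathsf P(\text{the type is }\gamma,\ Y_j\in\cdot\,).$$

By assumption 3 these measures add up to at most $\mu/2$. Let $\mu_a$ be the restriction of the remainder to $Q_a$. The masses $m_v=\mu_v(\Omega)$ satisfy

$$m_{(\gamma,j)}=\epsilon w_jp_\gamma,\qquad \tfrac12\mu(Q_a)\le m_a\le\mu(Q_a).$$

Take the sets $\Omega_v$ from Lemma 2, and assign each remaining point to the hub of its cube.

Let $K$ be a transition matrix on the nodes which is reversible for $(m_v)$, and such that $K(u,v)>0$ implies $O_u\times O_v\subset J$. Define

$$q(x\mid y)=K(u,v)\,\frac{f(x)}{m_v},\qquad y\in\Omega_u,\ x\in\Omega_v .\tag{2}$$

This generation function is admissible, and $f(y)q(x\mid y)$ is symmetric, so every proposal is accepted. After $i\ge1$ iterations from $y\in\Omega_u$, the law of the state is $\sum_vK^i(u,v)\,\mu(\cdot\mid\Omega_v)$.

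*The matrix $K$.* From $(\gamma,j)$, move to each existing neighbour $(\gamma,j\pm1)$ with probability $\frac14\min\{1,w_{j\pm1}/w_j\}$. From $(\gamma,0)$ move to the hub $a$, and from $(\gamma,\ell)$ to the hub $b$, with probability $1/4$. Reversibility dictates

$$K(a,(\gamma,0))=\frac{\epsilon p_\gamma}{4m_a},\qquad K(b,(\gamma,\ell))=\frac{\epsilon w_\ell p_\gamma}{4m_b}.$$

All remaining probability is put on the diagonal. By assumptions 1 and 3, the probability of leaving a hub in one step is at most $\epsilon(1+\kappa)/2\le1/(2\lambda)$.

Within a link the chain is a birth and death chain. From left to right, its conductances are proportional to $1$, the numbers $\min\{w_j,w_{j+1}\}$, and $w_\ell$. The resistance to the right of node $0$ is at most $2\kappa$. Hence the chain started at $(\gamma,0)$ leaves the link at the right end with probability at least $1/(3\kappa)$. The mean time to leave a link from any of its nodes can only increase if the left exit is closed. It is therefore at most

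$$4\sum_{j<\ell}\frac{\bar w_j}{\min\{w_j,w_{j+1}\}}+4\,\frac{\bar w_\ell}{w_\ell}\le8\kappa\lambda .$$

Set $t_0=\lceil48\kappa^2\lambda\rceil$. By Markov's inequality, a hub is reached within $t_0$ steps from any node with probability at least $5/6$. From $(\gamma,0)$, the link is left at its right end within $t_0$ steps with probability at least $1/(6\kappa)$.

*Convergence.* Start at a node $v$. Let $\nu_v(a)$ be the probability that the first hub visited is $a$ and that it is reached by time $t_0$. Consider trajectories which next stay at $a$ for fewer than $t_0$ steps, enter a link at its left end, cross it within $t_0$ steps, and stay at its final hub $b$ until time $3t_0$. The required stays at hubs together have probability at least

$$\left(1-\frac1{2\lambda}\right)^{3t_0}\ge\eta:=2^{-147\kappa^2}.$$

Summing over the $t_0$ entry times and over the types gives

$$\begin{aligned}K^{3t_0}(v,b)&\ge\eta\sum_a\nu_v(a)\,\frac{t_0\epsilon}{24\kappa m_a}\,\mathsf P(Y_0\in Q_a,Y_\ell\in Q_b)\\&\ge\eta\sum_a\nu_v(a)\,\mathsf P(Y_\ell\in Q_b\mid Y_0\in Q_a).\end{aligned}$$

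Thus $K^{3t_0}(v,\cdot)\ge\frac56\eta\,\xi_v$, where $\xi_v$ is a probability distribution on the hubs with $\xi_v(b)\le\frac43\mu(Q_b)$. Any two such distributions have common mass at least $2/3$. Consequently $P^{3t_0}$ multiplies the oscillation of a function by at most $1-\eta/2$. Since $R^i$ has mean zero, its oscillation lies between $\|R^i\|_\infty$ and $2\|R^i\|_\infty$. So (1) holds with $t=3t_0\lceil4/\eta\rceil$. □

**4. General limiting function.** The routing number decides whether geometric convergence can be obtained, and it gives the order of the best time among invariant samplers.

THEOREM 1. *For every density $f$ and set $J$ as in Section 2,*

$$\Lambda/12\le T_*\le T_2\le C\Lambda,\qquad T_1\le C\Lambda^2 .$$

*In particular, some admissible generation function gives geometric convergence in the relative supremum norm if and only if $\Lambda<\infty$. Moreover $T_2\le CT_*$ and $T_1\le CT_*^2$.*

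The examples in Section 6 show that both $T_1\asymp\Lambda$ and $T_1\asymp\Lambda^2$ occur.

PROOF. Let an invariant sampler satisfy (1) at time $t$. Every bounded function of mean zero is a multiple of some $R^0$. Hence $M^2$ has norm at most $1/4$ on such functions. Applying this to centred indicators from a countable generating algebra shows that $M^2(y,\cdot)$ is within total variation distance $1/4$ of $\mu$ for almost all $y$.

Run the time reversal of the sampler twice in succession from $\mu$. This is a route with load $2t+1$ whose endpoints have law $\mu(dy)M^2(y,dz)$. Let $g$ be the minimum of $1$ and the density of the absolutely continuous part of this law with respect to $\mu\otimes\mu$. Lemma 1 gives $\Lambda\le8t+4\le12t$.

Conversely, take a route $Y_0,\dots,Y_s$ with load $\lambda$ and independent endpoints of law $\mu$. Set $w_0=w_s=1$ and $w_j=\lambda$ otherwise. The proposition applies with $\kappa=3$ and with $\lambda^2$ in place of $\lambda$. Hence $T_1\le C\Lambda^2$.

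For $T_2$, make $s$ odd by repeating the last point if necessary, which adds at most one to $\lambda$. Divide the state space as in the proposition, now with all $w_j=1$ and $\epsilon=1/(8\lambda)$. Define two matrices.

- $K_1$ exchanges the nodes $1\leftrightarrow2$, $3\leftrightarrow4,\dots$ of each link and sends its two end nodes to their hubs. From a hub $a$ it enters each adjacent end node with probability $\epsilon p_\gamma/m_a$, and otherwise stays.
- $K_2$ exchanges $0\leftrightarrow1$, $2\leftrightarrow3,\dots$ and fixes the hubs.

Both matrices are reversible, and (2) turns them into admissible generation functions. When they alternate, in either order, the chain moves along a link deterministically and reaches a hub within $s+1\le\lambda$ steps. A hub is left with probability at most $1/(2\lambda)$ per step.

Repeat the last part of the proof of the proposition with $t_0=2\lceil\lambda\rceil$. There are $\lceil\lambda\rceil$ possible entry times, and every crossing succeeds. Hence the probability of being at hub $b$ at time $3t_0$ is at least $\mu(Q_b)/C$, from every node. The error $R^i$ is obtained by applying the two kernels alternately to $R^0$, so $T_2\le C\Lambda$. □

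**5. Log-concave limiting function.** In this section $\Omega$ is bounded and convex with diameter $D$, the density $f$ is log-concave, and

$$J=\{(x,y)\in\Omega\times\Omega:\ |x-y|<\beta\}.$$

Let $X$ have law $\mu$, and put the origin at $\mathsf EX$. Define

$$\sigma^2=\mathsf E|X|^2,\qquad\Psi=\inf\left\{r>0:\ \mathsf E\,e^{|X|^2/r^2}\le2\right\}.$$

Then $\sigma\le D$, and $\sigma\le\Psi$ by Jensen's inequality.

THEOREM 2. *For every dimension $n$, every $\beta>0$ and every log-concave density on a bounded convex open set,*

$$T_1\asymp1+\frac D\beta+\frac{\Psi^2}{\beta^2},\qquad T_2\asymp T_*\asymp\Lambda\asymp1+\frac D\beta .$$

The lower bounds do not use log-concavity, and the one for $T_1$ holds for every reversible chain with allowed jumps. The upper bounds need two kinds of motion. Optimal transport brings every point into a prescribed large set. A rotation of Brownian noise then takes a point of this set to an almost independent point. The first motion is described by a known consequence of McCann (1997).

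LEMMA 3. *Let $B,G\subset\Omega$ have positive measure. There is a map $\Phi$ carrying $\mu(\cdot\mid B)$ to $\mu(\cdot\mid G)$ such that, for $0\le u\le1$, the image of $\mu|_B$ under $x\mapsto x_u=(1-u)x+u\Phi(x)$ is at most $(\mu(B)/\mu(G))^u\mu$.*

PROOF. Let $\Phi$ be the gradient of a convex function that carries the first law to the second. By McCann (1997), the image of $\mu(\cdot\mid B)$ under $x\mapsto x_u$ has a Lebesgue density $g_u$, and

$$g_0(x)=g_u(x_u)\det\big((1-u)I+u\nabla\Phi(x)\big)$$

for almost all $x\in B$. Here $\nabla\Phi$ is symmetric and non-negative, so the determinant is at least $(\det\nabla\Phi)^u$. Hence

$$g_u(x_u)\le g_0(x)^{1-u}g_1(\Phi(x))^u\le f(x_u)\,\mu(B)^{u-1}\mu(G)^{-u}. \qquad\square$$

For the second motion, let $a(s,\theta)$ and $A(s,\theta)=\nabla_\theta a$ be the mean and covariance of the density proportional to $e^{\theta\cdot x-s|x|^2/2}f(x)$. The inequality of Brascamp & Lieb (1976) and the boundedness of $\Omega$ give

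$$0\le A(s,\theta)\le I/s,\qquad\operatorname{tr}A(s,\theta)\le D^2.\tag{3}$$

For a continuous path $\omega$ starting at $0$, let $\theta_t(\omega)$ solve

$$\theta_t=\omega_t+\int_0^ta(s,\theta_s)\,ds .$$

Write $A_s=A(s,\theta_s)$ and $S_\tau(\omega)=\int_0^\tau\|A_s\|^2ds$, where $\|\cdot\|$ is the Hilbert–Schmidt norm.

We use the following standard facts on stochastic localization (Eldan 2013, Lee & Vempala 2024, El Alaoui & Montanari 2022). If $W$ is a standard Brownian motion, then $(\theta_t(W))_t$ has the law of $(tX+B_t)_t$, with $B$ a Brownian motion independent of $X$. Further, $a(t,\theta_t)$ is the conditional mean of $X$, and $da(t,\theta_t)=A_t\,dW_t$. Consequently

$$F(W)=\lim_{t\to\infty}\theta_t(W)/t$$

has law $\mu$, the difference $\theta_t(W)/t-F(W)$ is $N(0,I/t)$, and

$$\mathsf E\,S_\infty(W)\le\sigma^2.\tag{4}$$

Fix $t$. Since $a$ is smooth with bounded derivatives in $\theta$, the map $\omega\mapsto\theta_t(\omega)/t$ is continuously differentiable. Solving the linearized equation shows that its derivative in the direction $\tilde\omega$ is

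$$\int_0^tH_s\,d\tilde\omega_s,\qquad\text{where}\quad\frac{dH_s}{ds}=-H_sA_s,\quad H_t=I/t.\tag{5}$$

The next lemma is the reason why the dimension disappears.

LEMMA 4. *For every path $\omega$,*

$$\int_0^t\|H_s\|^2ds\le\frac{2n}t+4S_t,\qquad\int_0^\tau\|H_s\|^2ds\le\frac{2n}t+4D^2+4S_\tau\quad(0<\tau\le t).$$

PROOF. By (3) and Gronwall's inequality, the operator norm of $H_s$ is at most $1/s$. Therefore

$$-\frac d{ds}\|H_s\|^2=2\operatorname{tr}(H_sA_sH_s^{\mathsf T})\le\min\left\{\frac2s\|H_s\|\,\|A_s\|,\ \frac{2D^2}{s^2}\right\}.$$

Let $\Gamma=\int_0^\tau\|H_s\|^2ds$. Integration by parts and the first bound give

$$\Gamma\le\tau\|H_\tau\|^2+2\sqrt{\Gamma S_\tau}\le\tau\|H_\tau\|^2+\Gamma/2+2S_\tau .$$

Thus $\Gamma\le2\tau\|H_\tau\|^2+4S_\tau$. For $\tau=t$ we have $t\|H_t\|^2=n/t$. For general $\tau$, integrating the second bound gives $\|H_\tau\|^2\le n/t^2+2D^2/\tau$. □

LEMMA 5. *For every integer $L\ge1$ there are random points $Z_0,\dots,Z_L$, each with law $\mu$, such that $Z_0$ and $Z_L$ are independent and $\mathsf E|Z_{i+1}-Z_i|^2\le\pi^2\sigma^2/L^2$.*

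PROOF. Let $W$ and $W'$ be independent Brownian motions, and put $W^u=W\cos u+W'\sin u$. For each $u$, the processes $W^u$ and $\partial_uW^u$ are independent Brownian motions. Condition on $W^u$ and use (5), Lemma 4 and (4). This gives

$$\mathsf E\big|\partial_u\theta_t(W^u)/t\big|^2\le2n/t+4\sigma^2.$$

Integrate in $u$ and let $t\to\infty$. By Fatou's lemma, $\mathsf E|F(W^u)-F(W^{u'})|^2\le4\sigma^2(u-u')^2$. Take $Z_i=F(W^{i\pi/2L})$. □

Lemma 5 controls the speed on average, which is enough for $T_1$. For $\Lambda$, the traffic through every point must be controlled. This is achieved by suspending the rotation of the late noise whenever $S$ has become large.

LEMMA 6. *There is a sequence $Z_0,\dots,Z_r$ in $\Omega$, of random length, such that $Z_0$ and $Z_r$ are independent with law $\mu$ and*

$$\mathsf E\sum_i\delta_{Z_i}\le(2+110D/\beta)\,\mu .$$

*With probability at least $15/16$, all its jumps are shorter than $\beta$ and $r\le1+7040D/\beta$.*

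PROOF. Put $\tau_0=0$, $\tau_j=2^{j-1}/D^2$ for $1\le j\le k$, and $\tau_{k+1}=\infty$. Here $k$ is large and $t=\tau_k\ge n/D^2$. Call the time interval from $\tau_{j-1}$ to $\tau_j$ block $j$. By (3), each of the first $k$ blocks contributes at most $D^2$ to $S$.

Let $W$ and $W'$ be independent Brownian motions. For $0\le u\le\pi$, define $W^u$ and $\tilde W^u$ block by block. Set

$$\chi_j(u)=\mathbf 1\{S_{\tau_{j-1}}(W^u)\le64D^2\},\qquad\phi_j(u)=\min\left\{\frac\pi2,\ \int_0^u\chi_j(u')\,du'\right\},$$

and on block $j$ let

$$\begin{aligned}dW^u&=\cos\phi_j(u)\,dW+\sin\phi_j(u)\,dW',\\ d\tilde W^u&=-\sin\phi_j(u)\,dW+\cos\phi_j(u)\,dW'.\end{aligned}$$

The function $\phi_j$ depends only on the earlier blocks of $(W,W')$. Hence $W^u$ and $\tilde W^u$ are independent Brownian motions for each fixed $u$. By induction, the first $j$ blocks of $(W^u,\tilde W^u)$ also determine those of $(W,W')$.

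The curve $u\mapsto\theta_t(W^u)/t$ is Lipschitz. By (5), its speed is, for almost all $u$,

$$v(u)=\Big|\sum_{j\le k}\dot\phi_j(u)\int_{\tau_{j-1}}^{\tau_j}H_s\,d\tilde W^u_s\Big|,\qquad\dot\phi_j=\chi_j\mathbf 1\{\phi_j<\pi/2\},$$

where $H$ is computed along $W^u$. Given $W^u$, the coefficient $\dot\phi_j(u)$ is determined by $\tilde W^u$ up to time $\tau_{j-1}$, so the terms of the sum are orthogonal. Let $\tau$ be the end of the last block $j\le k$ with $\chi_j(u)=1$. It is determined by $W^u$, and $S_\tau(W^u)\le65D^2$. Lemma 4 gives

$$\mathsf E[v(u)^2\mid W^u]\le\int_0^\tau\|H_s\|^2ds\le266D^2,\qquad\text{so}\quad\mathsf E[v(u)\mid W^u]\le17D.$$

Let $U$ be independent and uniform on $(0,\beta/2)$. Let $u_1<\dots<u_{r-1}$ be the parameters in $[0,\pi]$ at which the arc length $\int_0^uv$ first reaches $U,U+\beta/2,U+\beta,\dots$. For every non-negative measurable functional $g$,

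$$\mathsf E\sum_ig(W^{u_i})=\frac2\beta\int_0^\pi\mathsf E[g(W^u)v(u)]\,du\le\frac{110D}\beta\,\mathsf Eg(W).\tag{6}$$

Define $Z_0=F(W)$, $Z_i=F(W^{u_i})$ and $Z_r=F(W')$. The bound on $\mathsf E\sum\delta_{Z_i}$ follows from (6). It remains to exclude three events.

First, by (4), the set of $u\in[0,\pi]$ with $S_t(W^u)>64D^2$ has mean length at most $\pi/64$. With probability at least $31/32$ its length is at most $\pi/2$. In that case all $\phi_j(\pi)=\pi/2$, so $W^\pi=W'$.

Second, (6) with $g=1$ shows that $r-1>7040D/\beta$ has probability at most $1/64$.

Third, by (6), the probability that $|F-\theta_t/t|\ge\beta/4$ at one of $W$, $W'$ or the $W^{u_i}$ is at most

$$(2+110D/\beta)\,\mathsf P(|B_t|\ge t\beta/4).$$

This is less than $1/64$ for large $k$.

Outside these events, consecutive values of $\theta_t/t$ differ by at most $\beta/2$. Hence consecutive $Z_i$ differ by less than $\beta$. □

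PROOF OF THEOREM 2. *Lower bounds.* A route with $s$ jumps between independent points of law $\mu$ must have $s\beta\ge D$. Thus $\Lambda\ge1+D/\beta$, and Theorem 1 gives the same lower bound, divided by $12$, for $T_*$, $T_2$ and $T_1$.

Now let a reversible chain with allowed jumps satisfy (1) at time $t$, and let $X_0,\dots,X_{2t}$ be stationary. We use the decomposition into a forward and a backward martingale of Lyons & Zheng (1988), as in Naor, Peres, Schramm & Sheffield (2006). Put $b(x)=\mathsf E[X_1-X_0\mid X_0=x]$ and

$$N=\sum_{i=1}^{2t}\big(X_i-X_{i-1}-b(X_{i-1})\big),\qquad N'=\sum_{i=1}^{2t}\big(X_{i-1}-X_i-b(X_i)\big).$$

Then

$$2(X_{2t}-X_0)=N-N'+b(X_0)-b(X_{2t}),\qquad|b|\le\beta .$$

Both $N$ and $N'$ are sums of martingale differences of norm at most $2\beta$, the latter in reversed time. By Pinelis (1994, Theorem 3.5), a Hilbert space martingale whose differences are bounded by $d_i$ exceeds $r$ in norm with probability at most $2\exp(-r^2/(2\sum d_i^2))$. Therefore

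$$\mathsf P(|X_{2t}-X_0|>r+\beta)\le4e^{-r^2/(16t\beta^2)}.$$

As in the proof of Theorem 1, Lemma 1 applies to the route $X_0,\dots,X_{2t}$. For independent $X,X'$ with law $\mu$ it gives

$$\mathsf P(|X-X'|>2r+2\beta)\le16e^{-r^2/(16t\beta^2)}.$$

Integration yields $\mathsf E\exp(|X-X'|^2/(Ct\beta^2))\le2$. By Jensen's inequality, $X'$ may be replaced by its mean. Hence $\Psi^2\le Ct\beta^2$.

*Upper bound for $\Lambda$.* Take the sequence in Lemma 6, and let $\mathcal G$ be the event of probability at least $15/16$ described there. The set

$$G=\{y:\ \mathsf P(\mathcal G\mid Z_0=y)\ge3/4\}$$

has measure at least $3/4$. Start at a point $x$ with law $\mu$. Apply Lemma 3 with $B=\Omega$, and go to $y=\Phi(x)$ in $\lfloor D/\beta\rfloor+1$ equal jumps. Every point on the way has law at most $\frac43\mu$.

Continue with the sequence of Lemma 6, conditioned on $Z_0=y$ and on $\mathcal G$. The law of this continuation is at most $(4/3)^2$ times the unconditioned law. Given $x$, its last point has density at most $4/3$ with respect to $\mu$. Repeat the last point to obtain a fixed length.

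The resulting route has load at most $C(1+D/\beta)$. Lemma 1 applies with $g$ equal to $3/4$ times the conditional density of the last point. Thus $\Lambda\le C(1+D/\beta)$, and Theorem 1 gives the bounds on $T_2$ and $T_*$.

*Upper bound for $T_1$.* Put $h=1+\Psi/\beta$ and $\lambda=h^2+D/\beta$. We construct a weighted sequence satisfying the proposition with a universal $\kappa$. It has two parts, and the second is described first.

Apply Lemma 5 with $L>2560\Psi^2/\beta^2$. The event

$$\mathcal G=\Big\{L\sum_{i<L}|Z_{i+1}-Z_i|^2\le160\Psi^2\Big\}$$

has probability at least $15/16$, and on it every increment is shorter than $\beta/4$. Since $\mu(|y|>2\Psi)\le2e^{-4}$, the set

$$G=\{y:\ |y|\le2\Psi,\ \mathsf P(\mathcal G\mid Z_0=y)\ge3/4\}$$

has measure at least $1/2$.

On $\mathcal G$, let $i_0=0$, and let $i_j$ be the first index after $i_{j-1}$ with $|Z_{i_j}-Z_{i_{j-1}}|\ge\beta/4$. Let $i_r$ be the last such index, possibly with $r=0$. For $1\le j\le r$, choose $V_j$ uniformly among the $Z_i$ with $i_{j-1}\le i<i_j$, and put

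$$v_j=h^2(i_j-i_{j-1})/L.$$

All jumps in $Z_0,V_1,\dots,V_r,Z_L$ are shorter than $\beta$. The Cauchy–Schwarz inequality gives

$$\frac{\beta^2}{16}\le(i_j-i_{j-1})\sum_{i_{j-1}\le i<i_j}|Z_{i+1}-Z_i|^2 .$$

Together with the uniform choice of $V_j$, this yields

$$\sum_j\frac1{v_j}\le2560,\qquad\sum_jv_j\le h^2,\qquad\mathsf E\Big[\mathbf 1_{\mathcal G}\sum_jv_j\delta_{V_j}\Big]\le h^2\mu.\tag{7}$$

For the first part, divide $\Omega$ into the shells

$$\Sigma_0=\{|x|\le2\Psi\},\qquad\Sigma_k=\{2^k\Psi<|x|\le2^{k+1}\Psi\},\quad k\ge1,$$

and ignore those of measure zero. We have $\mu(\Sigma_k)\le3e^{-4^k}$. Let $\Phi_k$ be the map of Lemma 3 from $\Sigma_k$ to $G$. It moves each point by at most $d_k=\min\{2^{k+2}\Psi,D\}$. Put

$$\ell_k=\lfloor d_k/\beta\rfloor+1,\qquad h_k=\max\{1,\,2\ell_k4^{-k}\},\qquad\rho_k=e^{\ell_k/h_k}.$$

Since $\ell_k\le2^{k+2}h$ and $\ell_k\le1+D/\beta$,

$$h_k\le8h,\qquad\ell_kh_k\le1+D/\beta+32h^2,\qquad1\le\rho_k\le e^{4^k/2}.\tag{8}$$

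Draw $Y_0=x$ from $\mu$ and set $w_0=1$. If $x\in\Sigma_k$, let

$$Y_j=x+\frac j{\ell_k}\big(\Phi_k(x)-x\big),\qquad w_j=h_ke^{j/h_k},\qquad1\le j\le\ell_k .$$

From $y=\Phi_k(x)$, continue with $V_1,\dots,V_r,Z_L$, conditioned on $Z_0=y$ and on $\mathcal G$. Give these points the weights $\rho_kv_1,\dots,\rho_kv_r,\rho_k$. All jumps are allowed.

Assumption 1 of the proposition holds because $Z_L$ is independent of $Z_0$ and $\mathsf P(\mathcal G\mid Z_0=y)\ge3/4$.

For assumption 2, the reciprocal weights add up to at most $2$ in the first part. By (7), they add up to at most $2561/\rho_k$ in the second. In the first part $\bar w_j\le3h_kw_j$, so its contribution to $\sum\bar w_j/w_j$ is at most $1+3\ell_kh_k\le C\lambda$. The total weight of both parts is at most $(3h_k^2+h^2+1)\rho_k\le Ch^2\rho_k$. The contribution of the second part is therefore at most $Ch^2$.

For assumption 3, Lemma 3 bounds the image of $\mu|_{\Sigma_k}$ at step $j$ by $6e^{-4^kj/\ell_k}\mu$. Since $1/h_k\le4^k/(2\ell_k)$, the weighted load of the first part is at most $\mu$ times

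$$1+\sum_k6h_k\sum_{j\ge1}e^{-4^kj/(2\ell_k)}\le1+\sum_k6h_k\cdot2\ell_k4^{-k}\le1+384h^2\sum_k2^{-k}\le Ch^2 .$$

By (8), the law of the junction point $y$, weighted by $\rho_k$, is

$$\sum_k\rho_k\,\mu(\Sigma_k)\,\mu(\cdot\mid G)\le5\mu|_G .$$

Conditioning on $\mathcal G$ costs a further factor $4/3$. By (7), the points $V_j$ thus have weighted load at most $7h^2\mu$, and the last point has weighted load at most $7\mu$.

The proposition now gives $T_1\le C\lambda\le C(1+D/\beta+\Psi^2/\beta^2)$. □

**6. Some examples.** The first three examples evaluate the formulas of Theorem 2.

EXAMPLE 1. Let $f=1$ on $\Omega=(0,1)^n$. Then $D\asymp\Psi\asymp\sqrt n$, so

$$T_1\asymp1+n/\beta^2,\qquad T_2\asymp1+\sqrt n/\beta .$$

Thus $T_1\asymp\Lambda^2$. The case $n=1$ is the setting of Example 7 in Holden (1996). If proposals are instead uniform in the ball of radius $\beta$, the probability of moving from a point close to a corner is at most about $2^{-n}$. That algorithm therefore has convergence time exponential in $n$.

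EXAMPLE 2. Let $f$ be uniform on a convex body, with identity covariance matrix. Then $\Psi\ge\sqrt n$, and $\Psi\le C\sqrt n$ by Alesker (1995). Also $D\le2(n+1)$ by Kannan, Lovász & Simonovits (1995). Hence

$$T_1\asymp n/\beta^2\qquad\text{for all }\beta\le1,$$

whatever the shape of the body. There is no logarithmic factor, and the error is halved for every bounded $R^0$. The time $T_2$ does depend on the shape. For $\beta\le1$ it has order $\sqrt n/\beta$ for the cube and $n/\beta$ for the simplex.

EXAMPLE 3. Let $n=1$ and $D\ge1$. If $f$ is proportional to $e^{-x}$ on $(0,D)$, then $\Psi^2\asymp D$ and

$$T_1\asymp1+D/\beta+D/\beta^2 .$$

For $\beta=1$ this gives $T_1\asymp\Lambda$. If $f$ is the standard normal density truncated to $(-D/2,D/2)$, then $\Psi\asymp1$ and

$$T_1\asymp1+D/\beta+1/\beta^2 .$$

So none of the terms in Theorem 2 can be omitted. The growth with $D$ quantifies the failure of convergence in Example 3 of Holden (1996).

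The last two examples concern the assumptions.

EXAMPLE 4. Let $\Omega=(0,3)$ and $\beta=1$. Let $f=\epsilon$ on $[1,2]$ and $f=(1-\epsilon)/2$ elsewhere. A route whose endpoints lie on opposite sides of $[1,2]$ must visit this interval. Hence $\Lambda\ge(1-\epsilon)^2/(2\epsilon)$, although $D$ and $\Psi$ stay bounded. Log-concavity cannot be dropped from Theorem 2.

EXAMPLE 5. Theorem 1 fails on finite state spaces, where Lemma 2 is not available. Let $k$ be large. Take a path of states $0,1,\dots,k$, where state $j$ has weight $k^{-2j}$. For $1\le j<k$, add a state $j'$ of weight $k^{-2j-2}$, adjacent to $j$ and to $0$.

The routes $j\to j-1\to(j-1)'\to0$ for $j\ge2$, together with $1\to0$ and $j'\to0$, show that $\Lambda\le C$. A reversible chain, however, moves from $j$ to $j'$ with probability at most $k^{-2}$. Started at $k$, it reaches $0$ in fewer than $k$ steps with probability at most $1/k$. Since state $0$ carries almost all the mass, $T_1\ge k$.

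**7. Closing remarks.** For a log-concave density with bounded support and jumps of bounded Euclidean length, the optimal convergence time is determined up to universal constants by $D/\beta$ and $\Psi/\beta$. Any further dependence on the dimension in a particular algorithm comes from its choice of proposals and is not forced by the jump length. For an arbitrary density and an open set of allowed jumps, the routing number takes over the role of the number of jumps.

The generation functions in (2) reserve separate parts of the state space for separate routes. They are discontinuous in general and require global knowledge of $f$, and the constants obtained are very large. It remains open how closely the optimal times can be approached when $q$ must be computed from a few evaluations of $f$. Since $J$ is open, the theorems do not cover algorithms that change only one coordinate at a time. The proof of Theorem 2 also relies on the Euclidean norm, and we do not know whether $\Lambda\asymp1+D/\beta$ when jumps and diameter are measured in an arbitrary norm.
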